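\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mrm}{\mathrm}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mB}{\mathrm{B}}
\newcommand{\mD}{\mathrm{D}}
\newcommand{\mJ}{\mathrm{J}}
\newcommand{\mK}{\mathrm{K}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mR}{\mathrm{R}}
\newcommand{\mS}{\mathrm{S}}
\newcommand{\mT}{\mathrm{T}}
\newcommand{\mU}{\mathrm{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Vh}{\mathrm{V}_{h}}
\newcommand{\mbVh}{\mathbb{V}_{h}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bn}{\boldsymbol{n}}
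\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\qinf}{\bq^{(\infty)}}
\newcommand{\ks}{\kappa_{*}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\nT}[1]{\Vert #1\Vert_{\mT^{-1}}}
\newcommand{\nB}[1]{\Vert #1\Vert_{\mL^{2}(\partial\Omega)}}

\newtheorem{defn}{Definition}[section]
\newtheorem{assum}[defn]{Assumption}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newenvironment{pf}{\noindent\textbf{Proof:}\par}{\hfill$\Box$\par\bigskip}

\title{\textbf{Average-case convergence of boundary traces}\\
  \textbf{in generalized optimized Schwarz methods,}\\
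  \textbf{regardless of trapping}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The known convergence bounds for the generalized optimized Schwarz
  method degenerate at high frequency, severely so in trapping media.
  We show that, for the trace of the solution on the outer boundary,
  this degeneracy disappears on average. Consider a discretized
  Helmholtz problem in a lossless medium, driven through an impedance
  boundary condition. Draw the wavenumber in an octave and the source
  among $m$ orthonormal ones. With the Schur complement impedance, the
  mean square error on the boundary trace after $n$ GMRes steps is at
  most $16N_\Sigma/(mn)$, where $N_\Sigma$ is the number of skeleton
  unknowns, for every medium, mesh and partition. For random
  non-grazing plane waves on a box cut into $\mJ$ cubes, bounded
  contrast and regular meshes resolving the wavelength, the bound
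  becomes $C\mJ^{1/d}/n$, uniformly in the wavenumber and the mesh
  width. Similar bounds hold for averaged Richardson iterates with a
  truncated and recycled exchange operator. We also minimize the mean
  cumulated error of the unrelaxed iteration over all subdomain-wise
  hermitian impedances, and show that none of them removes the factor
  $\mJ^{1/d}$ from it at high frequency on fine meshes.
\end{abstract}

\section*{Introduction}

This article deals with the number of iterations that a substructuring
method needs for a high frequency Helmholtz problem in a medium that
may trap waves. We study the generalized Optimized Schwarz Method
(OSM) of Claeys and Parolin \cite{CP,Cnonself}, a descendant of
Després' algorithm \cite{Despres} in which a non-local exchange
operator $\Pi$ takes care of cross-points. With a suitable impedance,
it converges geometrically on any partition, uniformly in the mesh
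width. Claeys and Atchekzai \cite{CA} showed that $\Pi$ can be
evaluated by a few steps of the preconditioned conjugate gradient
(PCG), started from the result of the previous iteration.

These results are expressed through the inf-sup constant $\gamma_h$ of
the skeleton equation. They guarantee an iteration count of order
$\gamma_h^{-2}$, and \cite{CA} requires PCG to reduce its error by a
factor of order $\gamma_h^{4}$. The general lower bounds for
$\gamma_h$ are proportional to the inf-sup constant of the wave
problem, which decays with the wavenumber $\kappa$ and can be
exponentially small under trapping. The theory thus says little at high
frequency, which is the motivation for the coarse space of
\cite{Ccoarse}.

For other Schwarz methods, $\kappa$-independent iteration counts come
with strong requirements. The one-level theory of \cite{GGGLS} assumes
a smooth non-trapping medium. Two-level results such as \cite{GST}
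allow some trapping, but use a coarse Helmholtz problem with at least
of the order of $\kappa^d$ unknowns, see the discussion in \cite{Xie}.
Discarding a small set of wavenumbers makes the solution operator
polynomially bounded \cite{LSW}, which still leads to iteration bounds
that grow with $\kappa$. The bounds of \cite{MGSS} for integral
equations under trapping grow with $\kappa$ as well.

\quad\\
The problem considered in \cite{CA} is driven from the boundary by a
plane wave. In such computations the quantity of interest is often the
outgoing wave, and it is needed for many incidences and frequencies.
We therefore measure the error on the outer boundary, and we average
it over the source and over an octave of wavenumbers. The medium is
lossless and independent of the frequency. We assume neither
smoothness nor any non-trapping condition. For the impedance given by
the local Schur complements of the positive definite problem, we prove
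the following.
\begin{itemize}
\item If the source is drawn among $m$ orthonormal functions, the
  $n$-th GMRes approximation $u^{(n)}$ of the finite element solution
  $u_h$ satisfies
  \begin{equation*}
    \EE\,\nB{u^{(n)}-u_h}^{2}\leq \frac{16\,N_\Sigma}{m\,(n+1)},
  \end{equation*}
  where $N_\Sigma$ is the number of skeleton unknowns. This holds for
  every medium, mesh, partition and octave (Theorem \ref{ThmDim}).

\item Consider a box cut into $\mJ$ cubes and lit by a random
  non-grazing plane wave. For bounded contrast, and shape regular
  meshes with bounded degree and bounded $\kappa h$, the right-hand side
  can be replaced by $C\mJ^{1/d}/(n+1)$, with $C$ independent of the
  wavenumber and of the mesh width (Corollary \ref{CorPlane}). On
  quasi-uniform meshes with $N_h$ elements, this gives the boundary
  trace to any fixed mean square accuracy in $O(N_h^{1+1/d})$
  operations and $O(N_h)$ storage (Corollary \ref{CorCost}).

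\item Up to a constant factor, the same error bounds hold for the
  average of the first $N$ iterates of the truncated and recycled
  algorithm of \cite{CA}. The number of PCG steps is logarithmic in
  $N$. It depends on the inner preconditioner, but not on $\gamma_h$
  (Proposition \ref{PropTruncated}).
\end{itemize}
We then minimize the mean cumulated error of the unrelaxed Richardson
iteration over all subdomain-wise hermitian positive definite
impedances, in closed form and on any partition (Proposition
\ref{PropOptimal}). For plane waves in a homogeneous box and fine
meshes, the minimum is still at least of order
$\min(\mJ^{1/d},\kappa)$ (Theorem \ref{ThmLower}). The global coupling
provided by $\Pi$ therefore cannot make this iteration scalable at
high frequency.

To our knowledge, these are the first wavenumber-independent error
bounds for a Schwarz method with no coarse space and no volume
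absorption that allow arbitrary trapping. Their scope is different
from that of worst-case estimates. They concern the boundary trace and
not the field inside a cavity, they hold on average, and they give an
iteration count proportional to $\varepsilon^{-2}$ for a tolerance
$\varepsilon$. An example shows that, in the generality of Theorem
\ref{ThmDim}, this rate cannot be improved and the interior field is
not controlled.

\quad\\
The proofs go through one number, the energy of the exact solution on
the skeleton divided by the incoming power. We first show that this
number bounds the boundary error of each solver. It is a discrete
analogue of the Wigner--Smith time delay \cite{Smith}, and it is known
in physics that the mean time spent by a wave in a region is governed
by the ratio of volume to surface, however strong the scattering
\cite{BF,Pierrat}. Guided by this principle, we bound the mean of our
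delay by a sum rule for Herglotz functions, a classical tool for
passive systems \cite{BLG}.

\section{Scattering problem and random sources}

Let $\Omega\subset\RR^d$, $d\leq 3$, be a bounded Lipschitz polyhedron
with outward normal $\bn$. The medium is described by two real
functions $\mu,\rho\in\mL^\infty(\Omega)$, bounded below by positive
constants, and by a compact sound-soft obstacle
$\mathcal{O}\subset\Omega$ that may be empty. Given $\kappa>0$ and
$f\in\mL^2(\partial\Omega)$, we consider
\begin{equation}\label{InitPb}
  \begin{aligned}
    &\mrm{div}(\mu\nabla u)+\kappa^2\rho u=0\;\;\text{in}\;\Omega\setminus\mathcal{O},
    \qquad u=0\;\;\text{on}\;\mathcal{O},\\
    &\mu\partial_{\bn}u-i\kappa u=\kappa f\;\;\text{on}\;\partial\Omega.
  \end{aligned}
\end{equation}
The associated sesquilinear form is $a:=a_1-\kappa^2a_2-i\kappa a_3$ with
\begin{equation}\label{Forms}
  a_1(u,v):=\int_\Omega\mu\nabla u\cdot\nabla\overline{v}\,d\bx,\quad
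  a_2(u,v):=\int_\Omega\rho\,u\overline{v}\,d\bx,\quad
  a_3(u,v):=\int_{\partial\Omega}u\overline{v}\,d\sigma.
\end{equation}
Let $\mathcal{T}_h$ be a conforming simplicial mesh of $\Omega$ with
mesh width $h$, such that $\mathcal{O}$ is a union of closed elements
and faces. Let $\Vh(\Omega)$ be the space of continuous Lagrange
finite element functions of a given degree that vanish on
$\mathcal{O}$. The discrete problem reads
\begin{equation}\label{DiscreteVF}
  u_h\in\Vh(\Omega)\quad\text{and}\quad
  a(u_h,v)=\kappa\int_{\partial\Omega}f\overline{v}\,d\sigma\quad\forall v\in\Vh(\Omega).
\end{equation}
Taking $v=u_h$ and the imaginary part gives
\begin{equation}\label{Unitarity}
  \nB{u_h}\leq\nB{f}\quad\text{and}\quad\nB{f+2iu_h}=\nB{f}.
\end{equation}
The function $f+2iu_h$ is the outgoing Robin trace. When $f$ has norm
one, an absolute error on $u_h\vert_{\partial\Omega}$ is thus, up to a
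factor $2$, a relative error on the outgoing wave.

\quad\\
We fix a maximal wavenumber $\ks>0$. The medium, the mesh and the
partition of the next section are deterministic. They may depend on
$\ks$ but not on $\kappa$. We write $\EE_\kappa$ for the expectation
over $f$ at fixed $\kappa$, and $\EE$ for the expectation over both.

\begin{assum}\label{AssumSource}\quad\\
  The wavenumber $\kappa$ is uniformly distributed in $[\ks/2,\ks]$.
  The source $f$ is random with $\nB{f}\leq1$, and there is $m>0$ such
  that, for each $\kappa$,
  \begin{equation*}
    \EE_\kappa\Big\vert\int_{\partial\Omega}f\overline{\varphi}\,d\sigma\Big\vert^2
    \leq\frac{1}{m}\nB{\varphi}^2\qquad\forall\varphi\in\mL^2(\partial\Omega).
  \end{equation*}
\end{assum}

\noindent
By Bessel's inequality, this holds if $f$ is drawn uniformly among $m$
orthonormal functions, such as normalized sources with disjoint
supports. Our main example consists of plane waves. Take
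$\Omega=(0,1)^d$ with $d=2$ or $3$, and $0<\eta\leq1/4$. Define
\begin{equation}\label{PlaneWave}
  \begin{aligned}
    &\kappa f=\partial_{\bn}u_{\bd}-i\kappa u_{\bd}\quad\text{where}\quad
    u_{\bd}(\bx):=(2d+2)^{-1/2}\exp(i\kappa\,\bd\cdot\bx),\\
    &\bd\;\text{uniformly distributed in}\;
    \Theta_\eta:=\{\bd\in\RR^d:\;\vert\bd\vert=1,\;\min\nolimits_l\vert d_l\vert\geq\eta\},
  \end{aligned}
\end{equation}
with $\bd$ independent of $\kappa$, which is uniform in $[\ks/2,\ks]$.
The grazing directions excluded from $\Theta_\eta$ make up a fraction
at most $d\eta$ of the unit sphere. In particular
$\vert\Theta_\eta\vert\geq\pi$.

\begin{lem}\label{LemPlane}\quad\\
  The sources \eqref{PlaneWave} have norm one, and satisfy Assumption
  \ref{AssumSource} with $m=\frac{\pi\eta}{8}\big(\frac{\ks}{4\pi}\big)^{d-1}$.
\end{lem}
\begin{pf}
We have $f=i(\bd\cdot\bn-1)u_{\bd}$ and
$\sum_l[(d_l-1)^2+(d_l+1)^2]=2d+2$, which gives the norm. The
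Cauchy--Schwarz inequality over the $2d$ faces $F$ of $\Omega$ yields
\begin{equation*}
  \Big\vert\int_{\partial\Omega}f\overline{\varphi}\,d\sigma\Big\vert^2
  \leq4\sum_F\Big\vert\int_F e^{i\kappa\,\bd\cdot\bx}\,\overline{\varphi}\,d\sigma\Big\vert^2.
\end{equation*}
Given $F$, parametrize the two hemispheres by the component $\bd'$ of
$\bd$ tangent to $F$. On $\Theta_\eta$ the surface element is at most
$\eta^{-1}d\bd'$. By Plancherel's theorem, the integral over
$\Theta_\eta$ of the term indexed by $F$ is at most
$2\eta^{-1}(2\pi/\kappa)^{d-1}\Vert\varphi\Vert^2_{\mL^2(F)}$. We
conclude with $\vert\Theta_\eta\vert\geq\pi$ and $\kappa\geq\ks/2$.
\end{pf}

\section{Partition, impedance and exchange operator}

We adopt the notations of \cite{CA}. The domain is split into
non-overlapping subdomains $\Omega_1,\dots,\Omega_\mJ$, each a union of
elements, with boundaries $\Gamma_j:=\partial\Omega_j$. Cross-points
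are allowed. The skeleton $\Sigma:=\Gamma_1\cup\dots\cup\Gamma_\mJ$
contains $\partial\Omega$. The spaces $\Vh(\Omega_j)$, $\Vh(\Gamma_j)$
and $\Vh(\Sigma)$ consist of restrictions of functions of
$\Vh(\Omega)$, and
\begin{equation*}
  \mbVh(\Omega):=\prod_{j=1}^{\mJ}\Vh(\Omega_j),\qquad
  \mbVh(\Sigma):=\prod_{j=1}^{\mJ}\Vh(\Gamma_j),\qquad
  N_\Sigma:=\dim\mbVh(\Sigma).
\end{equation*}
We regard elements of $\mbVh(\Omega)$ as functions that may jump across
interfaces, so that $\Vh(\Omega)\subset\mbVh(\Omega)$. The forms
\eqref{Forms} extend to $\mbVh(\Omega)$ by integrating subdomain by
subdomain. The trace map $\mB:\mbVh(\Omega)\to\mbVh(\Sigma)$,
$\mB v:=(v_j\vert_{\Gamma_j})_j$, is onto. The restriction map
$\mR:\Vh(\Sigma)\to\mbVh(\Sigma)$, $\mR v:=(v\vert_{\Gamma_j})_j$, is
one-to-one. A function $v\in\mbVh(\Omega)$ belongs to $\Vh(\Omega)$ if
and only if $\mB v\in\mrm{range}(\mR)$. Duality pairings involve no
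conjugation, and we define $\mA:\mbVh(\Omega)\to\mbVh(\Omega)^*$ and
$\bl\in\mbVh(\Omega)^*$ by
\begin{equation*}
  \langle\mA u,\overline{v}\rangle:=a(u,v),\qquad
  \langle\bl,\overline{v}\rangle:=\kappa\int_{\partial\Omega}f\overline{v}\,d\sigma.
\end{equation*}

\quad\\
An \emph{impedance} is a hermitian positive definite operator
$\mT=\mrm{diag}(\mT_1,\dots,\mT_\mJ):\mbVh(\Sigma)\to\mbVh(\Sigma)^*$.
It may depend measurably on $\kappa$, but not on $f$. It induces the
norm $\Vert\bv\Vert_\mT^2:=\langle\mT\bv,\overline{\bv}\rangle$ on
$\mbVh(\Sigma)$, and the scalar product
$(\bp,\bq):=\langle\mT^{-1}\bp,\overline{\bq}\rangle$ on
$\mbVh(\Sigma)^*$, with norm $\nT{\cdot}$. Our reference is the Schur
complement impedance $\mT_+$, see \cite{CP}, attached to the form $a$
at the imaginary wavenumber $i\ks$:
\begin{equation}\label{DefTplus}
  \begin{aligned}
    &a_+:=a_1+\ks^2a_2+\ks a_3,\qquad\Vert v\Vert_+^2:=a_+(v,v),\\
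    &\Vert\bv\Vert_{\mT_+}:=\min\{\Vert v\Vert_+:\;v\in\mbVh(\Omega),\;\mB v=\bv\}.
  \end{aligned}
\end{equation}
Other impedances enter our upper bounds through a constant $t\geq1$,
independent of $\kappa$, such that
\begin{equation}\label{Equiv}
  t^{-1}\Vert\bv\Vert_{\mT_+}^2\leq\Vert\bv\Vert_\mT^2\leq t\,\Vert\bv\Vert_{\mT_+}^2
  \qquad\forall\bv\in\mbVh(\Sigma).
\end{equation}
The exchange operator is $\Pi:=2\mT\mR(\mR^*\mT\mR)^{-1}\mR^*-\Id$. It
is the $\mT^{-1}$-orthogonal symmetry that equals $\Id$ on
$\mrm{range}(\mT\mR)$ and $-\Id$ on $\ker(\mR^*)$.

\section{Skeleton equation and energy balance}\label{SecSkeleton}

The determinants of $a$ on $\Vh(\Omega)$ and on $\mbVh(\Omega)$ are
polynomials in $\kappa$ that do not vanish at $i\ks$. We discard their
finitely many real roots, which does not affect expectations. Then
\eqref{DiscreteVF} is uniquely solvable. The block-diagonal operator
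$\mA-i\mB^*\mT\mB$ is invertible too. Indeed, if $v$ lies in its
kernel, testing with $\overline{v}$ and taking the imaginary part gives
$\mB v=0$, hence $\mA v=0$. We set
\begin{equation}\label{DefS}
  \begin{aligned}
    \mU(\bq)&:=(\mA-i\mB^*\mT\mB)^{-1}(\mB^*\bq+\bl),\\
    \mS&:=\Id+2i\mT\mB(\mA-i\mB^*\mT\mB)^{-1}\mB^*,\qquad
    \bs:=2i\mT\mB\,\mU(0).
  \end{aligned}
\end{equation}
Thus $\mU(\bq)$ collects the local solutions with ingoing traces $\bq$,
and $\mS\bq+\bs=\bq+2i\mT\mB\,\mU(\bq)$ collects their outgoing traces.
The skeleton equation reads
\begin{equation}\label{Skeleton}
  (\Id+\Pi\mS)\bq=\bg\qquad\text{where}\quad\bg:=-\Pi\bs.
\end{equation}
The next two statements are known in closely related settings
\cite{CP,Cnonself}, and the energy balance goes back to
\cite{Despres}. We include the proofs because we need exact identities.

\begin{prop}\label{PropSkeleton}\quad\\
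  There is a unique $\bp\in\mbVh(\Sigma)^*$ with $\mB^*\bp=\mA u_h-\bl$.
  Equation \eqref{Skeleton} has the unique solution
  $\qinf=\bp-i\mT\mB u_h$. It satisfies $\mU(\qinf)=u_h$ and
  \begin{equation}\label{Pythagoras}
    \nT{\qinf}^2=\nT{\bp}^2+\Vert\mB u_h\Vert_\mT^2.
  \end{equation}
\end{prop}
\begin{pf}
The functional $\mA u_h-\bl$ vanishes on $\Vh(\Omega)\supset\ker(\mB)$
and $\mB$ is onto. Hence $\bp$ exists, is unique, and $\mR^*\bp=0$.
Since $\mT\mB u_h\in\mrm{range}(\mT\mR)$, we get \eqref{Pythagoras}.
The equality $\mU(\qinf)=u_h$ follows from \eqref{DefS}. It gives
$\Pi(\mS\qinf+\bs)=\Pi(\bp+i\mT\mB u_h)=-\qinf$, which is
\eqref{Skeleton}.

Suppose that $(\Id+\Pi\mS)\be=0$. Set
$v:=(\mA-i\mB^*\mT\mB)^{-1}\mB^*\be$ and $\bp':=\be+i\mT\mB v$. Then
$\mA v=\mB^*\bp'$ and $(\Id+\Pi)\bp'=i(\Id-\Pi)\mT\mB v$. The two sides
of the last equality are orthogonal, so both vanish. Hence
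$\mR^*\bp'=0$ and $v\in\Vh(\Omega)$, and $v$ solves \eqref{DiscreteVF}
with $f=0$. It follows that $v=0$, $\bp'=0$ and $\be=0$.
\end{pf}

\noindent
To any $\bq\in\mbVh(\Sigma)^*$ we attach a residual and a boundary error,
\begin{equation*}
  \br(\bq):=(\Id+\Pi\mS)\bq-\bg,\qquad\err(\bq):=\nB{\mU(\bq)-u_h}.
\end{equation*}
Since $\mU$ is affine, the function $\err(\cdot)^2$ is convex.

\begin{lem}\label{LemEnergy}\quad\\
  For all $\bq\in\mbVh(\Sigma)^*$ we have
  \begin{align}
    \nT{\mS\bq+\bs}^2+\kappa\nB{f+2i\mU(\bq)}^2&=\nT{\bq}^2+\kappa\nB{f}^2,\label{Balance}\\
    4\kappa\,\err(\bq)^2+\nT{\br(\bq)}^2&=2\,\Re e\,(\br(\bq),\bq-\qinf).\label{ErrorIdentity}
  \end{align}
\end{lem}
\begin{pf}
With $v=\mU(\bq)$, expanding the square gives
\begin{equation*}
  \nT{\bq+2i\mT\mB v}^2=\nT{\bq}^2+4\Vert\mB v\Vert_\mT^2
  +4\,\Im m\langle\bq,\mB\overline{v}\rangle.
\end{equation*}
Inserting $\langle\bq,\mB\overline{v}\rangle=a(v,v)-i\Vert\mB
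v\Vert_\mT^2-\langle\bl,\overline{v}\rangle$ yields \eqref{Balance}.
Now apply \eqref{Balance} with zero source to $\be:=\bq-\qinf$. The
corresponding local solution is $\mU(\bq)-u_h$, so that
$\nT{\mS\be}^2+4\kappa\,\err(\bq)^2=\nT{\be}^2$. As
$\Pi\mS\be=\br(\bq)-\be$ and $\Pi$ is an isometry, we obtain
\eqref{ErrorIdentity}.
\end{pf}

\noindent
In particular $\mS$ is a contraction, and
$\Re e\,((\Id+\Pi\mS)\be,\be)>0$ for $\be\neq0$. In our analysis, the
following quantity takes over the role of the inf-sup constant.

\begin{defn}\quad\\
  The \emph{delay} associated with $\kappa$, $f$ and $\mT$ is the
  number $\mD:=\nT{\qinf}^2/(4\kappa)$.
\end{defn}

\section{Boundary error of iterative solvers}

In this section and the next, $\kappa$ and $f$ are fixed. We begin with
Richardson's iteration with relaxation parameter $\alpha\in(0,1]$,
\begin{equation}\label{Richardson}
  \bq^{(0)}=0,\qquad\bq^{(n+1)}=\bq^{(n)}-\alpha\,\br(\bq^{(n)}).
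\end{equation}
Set $\mathcal{E}(\bq):=4\kappa\,\err(\bq)^2+(1-\alpha)\nT{\br(\bq)}^2$.
Identity \eqref{ErrorIdentity} shows that, for all $\bq$,
\begin{equation}\label{OneStep}
  \nT{\bq-\alpha\br(\bq)-\qinf}^2+\alpha\,\mathcal{E}(\bq)=\nT{\bq-\qinf}^2.
\end{equation}

\begin{prop}\label{PropRichardson}\quad\\
  The iterates \eqref{Richardson} converge to $\qinf$, and
  $\alpha\sum_{n\geq0}\mathcal{E}(\bq^{(n)})=4\kappa\mD$. In
  particular, without relaxation ($\alpha=1$), the delay equals the
  cumulated error:
  \begin{equation}\label{Cumulated}
    \sum_{n\geq0}\err(\bq^{(n)})^2=\mD.
  \end{equation}
\end{prop}
\begin{pf}
Once convergence is known, the identity follows by summing
\eqref{OneStep}. If $\alpha<1$, then \eqref{OneStep} forces
$\br(\bq^{(n)})\to0$, hence convergence.

Let $\alpha=1$, so that $\bq^{(n)}-\qinf=-\mK^n\qinf$ with the
contraction $\mK:=-\Pi\mS$. If $\mK\be=\lambda\be$ with $\be\neq0$ and
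$\vert\lambda\vert=1$, the adjoint of $\mK$ maps $\be$ to
$\overline{\lambda}\be$. The orthogonal complement of all such
eigenvectors is therefore invariant under $\mK$, which has spectral
radius less than one there. It remains to check that $(\qinf,\be)=0$.
As $\nT{\mS\be}=\nT{\be}$, applying \eqref{Balance} to $\bq=z\be$ gives
$2\,\Re e\,(z\mS\be,\bs)\leq\kappa\nB{f}^2$ for all $z\in\CC$. Hence
$0=(\bs,\mS\be)=(\bg,\mK\be)$, so that
$0=(\bg,\be)=(1-\lambda)(\qinf,\be)$. Finally $\lambda\neq1$ by
Proposition \ref{PropSkeleton}.
\end{pf}

\noindent
We turn to GMRes, always understood without restart, with zero initial
guess and with the scalar product induced by $\mT^{-1}$. Its $n$-th
iterate $\bq^{(n)}_{\mrm{G}}$ minimizes $\nT{\br(\cdot)}$ over
$\mathscr{K}_n:=\mrm{span}\{(\Id+\Pi\mS)^l\bg:\;0\leq l<n\}$. The
usual way of passing from a small residual to a small error costs a
factor $1/\gamma_h$. We avoid it by using the classical relation between
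GMRes and the Galerkin method on the same Krylov spaces \cite{Brown,ZW}.

\begin{prop}\label{PropGMRes}\quad\\
  For all $n\geq0$ we have
  \begin{equation*}
    \err(\bq^{(n)}_{\mrm{G}})^2\leq\frac{\mD}{n+1}\qquad\text{and}\qquad
    \nT{\br(\bq^{(n)}_{\mrm{G}})}\leq\frac{2\,\nT{\qinf}}{n+1}.
  \end{equation*}
\end{prop}
\begin{pf}
By coercivity, for $0\leq l\leq n$ there is a unique
$\bz_l\in\mathscr{K}_l$ whose residual $\br_l:=\br(\bz_l)$ is
orthogonal to $\mathscr{K}_l$, with $\bz_0=0$. If some $\br_l$
vanishes, then $\bq^{(n)}_{\mrm{G}}=\qinf$ and there is nothing to
prove. Otherwise the vectors $\br_l\in\mathscr{K}_{l+1}$ are non-zero
and pairwise orthogonal. The points $\bz_0,\dots,\bz_n$ are then
affinely independent, so their affine hull is $\mathscr{K}_n$.

If $\sum_l\theta_l=1$, the residual of $\sum_l\theta_l\bz_l$ is
$\sum_l\theta_l\br_l$, with squared norm
$\sum_l\vert\theta_l\vert^2\nT{\br_l}^2$. Minimizing this expression gives
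\begin{equation*}
  \bq^{(n)}_{\mrm{G}}=\sum_{l=0}^n\theta_l\bz_l\quad\text{with}\quad
  \theta_l=r^2/\nT{\br_l}^2>0,\qquad r:=\nT{\br(\bq^{(n)}_{\mrm{G}})}.
\end{equation*}
Since $(\br_l,\bz_l)=0$, Identity \eqref{ErrorIdentity} at $\bz_l$
reads $4\kappa\,\err(\bz_l)^2+\nT{\br_l}^2=-2\,\Re e\,(\br_l,\qinf)$.
Multiply by $\theta_l$, sum over $l$, and use the convexity of
$\err(\cdot)^2$. We obtain
\begin{equation*}
  4\kappa\,\err(\bq^{(n)}_{\mrm{G}})^2+(n+1)\,r^2
  \leq-2\,\Re e\,(\br(\bq^{(n)}_{\mrm{G}}),\qinf)\leq2r\,\nT{\qinf}.
\end{equation*}
The residual bound follows. So does the error bound, because
$2rx-(n+1)r^2\leq x^2/(n+1)$ for all real $x$.
\end{pf}

\noindent
The residual bound could also be deduced from the rate of Halpern's
iteration \cite{Lieder}. Only the error bound is used below.

\section{Truncated exchange operator}

We now allow $\Pi$ to be applied inexactly. Let
$\mrm{PCG}_k(\bx_0,\bb)$ be the result of $k$ PCG steps for the system
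$\mR^*\mT\mR\,\bx=\bb$, with initial guess $\bx_0$ and a hermitian
positive definite preconditioner $\mrm{P}$. Let $c_{\mrm{P}}$ be the
spectral condition number of $\mrm{P}\mR^*\mT\mR$. The standard
estimate \cite[Chap.6 and 9]{Saad} is
\begin{equation}\label{EstimateCG}
  \Vert\mrm{PCG}_k(\bx_0,\bb)-\bx\Vert_{\mR^*\mT\mR}\leq
  \beta\,\Vert\bx_0-\bx\Vert_{\mR^*\mT\mR},\qquad
  \beta:=2\exp(-2k/\sqrt{c_{\mrm{P}}}).
\end{equation}
Starting from $\tilde{\bq}^{(0)}=0$ and $\bx^{(0)}=0$, the algorithm of
\cite{CA} reads
\begin{equation}\label{Recycled}
  \begin{aligned}
    \bx^{(n+1)}&=\mrm{PCG}_k(\bx^{(n)},\mR^*\mS\tilde{\bq}^{(n)}),\\
    \tilde{\bq}^{(n+1)}&=((1-\alpha)\Id+\alpha\mS)\tilde{\bq}^{(n)}
    -2\alpha\mT\mR\,\bx^{(n+1)}+\alpha\bg.
  \end{aligned}
\end{equation}
As in the ergodic estimates for Douglas--Rachford splitting \cite{HY},
we consider the average
$\bq^{(N)}_{\mrm{av}}:=N^{-1}\sum_{n<N}\tilde{\bq}^{(n)}$.

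\begin{prop}\label{PropTruncated}\quad\\
  Let $\alpha\in(0,1)$ and $N\geq1$, and assume that
  \begin{equation}\label{ConditionOnk}
    k\geq\frac{\sqrt{c_{\mrm{P}}}}{4}\,\ln\Big(\frac{576\,N}{1-\alpha}\Big).
  \end{equation}
  Then $\sum_{n<N}\err(\tilde{\bq}^{(n)})^2\leq2\mD/\alpha$ and
  $\err(\bq^{(N)}_{\mrm{av}})^2\leq2\mD/(\alpha N)$.
\end{prop}
\begin{pf}
Condition \eqref{ConditionOnk} means
$\beta\leq\frac{1}{12}\sqrt{(1-\alpha)/N}$. Set
$\br^{(n)}:=\br(\tilde{\bq}^{(n)})$ and
\begin{equation*}
  \bx_\star^{(n)}:=(\mR^*\mT\mR)^{-1}\mR^*\mS\tilde{\bq}^{(n)},\qquad
  \bxi^{(n)}:=2\mT\mR(\bx^{(n+1)}-\bx_\star^{(n)}).
\end{equation*}
Then $\tilde{\bq}^{(n+1)}=\tilde{\bq}^{(n)}-\alpha(\br^{(n)}+\bxi^{(n)})$
and $\bxi^{(0)}=0$. We have
$\nT{\mT\mR\bx}=\Vert\bx\Vert_{\mR^*\mT\mR}$, and both $\mS$ and
$\mT\mR(\mR^*\mT\mR)^{-1}\mR^*$ are contractions. For $n\geq1$,
Estimate \eqref{EstimateCG} therefore gives
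\begin{equation*}
  \begin{aligned}
    \nT{\bxi^{(n)}}
    &\leq2\beta\Vert\bx^{(n)}-\bx_\star^{(n-1)}\Vert_{\mR^*\mT\mR}
    +2\beta\Vert\bx_\star^{(n-1)}-\bx_\star^{(n)}\Vert_{\mR^*\mT\mR}\\
    &\leq\beta\nT{\bxi^{(n-1)}}+2\beta\nT{\tilde{\bq}^{(n)}-\tilde{\bq}^{(n-1)}}\\
    &\leq3\beta\nT{\bxi^{(n-1)}}+2\beta\nT{\br^{(n-1)}}.
  \end{aligned}
\end{equation*}
The middle line is the recursion used in \cite{CA}. Let
$X^2:=\sum_{n<N}\nT{\bxi^{(n)}}^2$ and $Y^2:=\sum_{n<N}\nT{\br^{(n)}}^2$.
We get $X\leq3\beta X+2\beta Y$, hence $X\leq3\beta Y$ because
$\beta\leq1/12$. Next define
\begin{equation*}
  Z_n^2:=\nT{\tilde{\bq}^{(n)}-\qinf}^2+\alpha\sum_{l<n}\mathcal{E}(\tilde{\bq}^{(l)}).
\end{equation*}
By \eqref{OneStep}, $Z_n^2$ also equals
$\nT{\tilde{\bq}^{(n+1)}+\alpha\bxi^{(n)}-\qinf}^2+\alpha\sum_{l\leq
n}\mathcal{E}(\tilde{\bq}^{(l)})$. The triangle inequality then yields
$Z_{n+1}\leq Z_n+\alpha\nT{\bxi^{(n)}}$. Since
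$\alpha(1-\alpha)Y^2\leq Z_N^2$, we obtain
\begin{equation*}
  Z_N\leq Z_0+\alpha\sqrt{N}X\leq Z_0+3\beta\sqrt{N/(1-\alpha)}\;Z_N\leq Z_0+Z_N/4.
\end{equation*}
Thus $Z_N^2\leq2Z_0^2=8\kappa\mD$, which gives the first estimate. The
second follows by convexity.
\end{pf}

\section{Convergence analysis on average}\label{SecMean}

Near a resonance the delay can be very large. We show that its mean is
not affected. The key fact is that, on average, $u_h$ is no larger than
a white noise in the scalar product $a_+$. For a linear form $\phi$ on
$\Vh(\Omega)$, let
$\Vert\phi\Vert_-:=\sup_{v\neq0}\vert\phi(v)\vert/\Vert v\Vert_+$.

\begin{lem}\label{LemSumRule}\quad\\
  Under Assumption \ref{AssumSource}, every linear form $\phi$ on
  $\Vh(\Omega)$ that does not depend on $\kappa$ or $f$ satisfies
  \begin{equation*}
    \EE\vert\phi(u_h)\vert^2\leq\omega^2\,\Vert\phi\Vert_-^2
    \qquad\text{where}\quad\omega^2:=2\pi\ks/m.
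  \end{equation*}
\end{lem}
\begin{pf}
Let $\mathbf{A}_1,\mathbf{A}_2,\mathbf{A}_3$ be the matrices of the
forms \eqref{Forms} in the nodal basis of $\Vh(\Omega)$. They are real
symmetric and positive semi-definite, and $\mathbf{A}_2$ is definite.
Write $\phi(v)=\bphi^\herm\mathbf{v}$, where $\mathbf{v}$ is the
coefficient vector of $v$ and $\herm$ is the conjugate transpose. For
$z\in\CC\setminus\{0\}$ set
\begin{equation*}
  \mathbf{Z}(z):=\frac{i}{z}\,(\mathbf{A}_1-z^2\mathbf{A}_2-iz\mathbf{A}_3),
  \quad\text{so that}\quad
  \frac{\mathbf{Z}+\mathbf{Z}^\herm}{2}
  =\Im m(z)\Big(\frac{\mathbf{A}_1}{\vert z\vert^2}+\mathbf{A}_2\Big)+\mathbf{A}_3.
\end{equation*}
The matrix $\mathbf{Z}(z)$ is invertible for $\Im m(z)>0$, and for all
but finitely many real $z$. Its inverse $\mathbf{Y}$ satisfies
\begin{equation}\label{Ward}
  \mathbf{Y}+\mathbf{Y}^\herm=\mathbf{Y}(\mathbf{Z}+\mathbf{Z}^\herm)\mathbf{Y}^\herm.
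\end{equation}
Hence $H(z):=\Re e\{\bphi^\herm\mathbf{Y}(z)\bphi\}$ is harmonic and
non-negative in the upper half-plane. It is continuous up to the real
axis, except at finitely many points. Mapping the half-plane to a disc
with $i\ks$ sent to the centre, the mean value property and Fatou's
lemma give
\begin{equation*}
  \frac{1}{\pi}\int_\RR\frac{\ks}{\kappa^2+\ks^2}\,H(\kappa)\,d\kappa
  \leq H(i\ks)=\ks\Vert\phi\Vert_-^2.
\end{equation*}
The last equality holds because $\ks\mathbf{Z}(i\ks)$ is the matrix of
$a_+$. For real $\kappa$ we have
$\mathbf{Z}(-\kappa)=\mathbf{Z}(\kappa)^\herm$, so $H$ is even on the
real axis. Restricting the integral to $\vert\kappa\vert\leq\ks$, we find
\begin{equation}\label{SumRule}
  \int_0^{\ks}H(\kappa)\,d\kappa\leq\pi\ks^2\,\Vert\phi\Vert_-^2.
\end{equation}
Let $w_\kappa\in\Vh(\Omega)$ have the coefficient vector
$\mathbf{Y}(\kappa)^\herm\bphi$. By \eqref{Ward},
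$H(\kappa)=\nB{w_\kappa}^2$. The coefficient vector of $u_h$ is
$i\mathbf{Y}(\kappa)\mathbf{f}$, where $\mathbf{f}$ collects the
integrals of $f$ against the basis functions. Hence
$\phi(u_h)=i\int_{\partial\Omega}f\overline{w}_\kappa\,d\sigma$, and
Assumption \ref{AssumSource} yields
$\EE_\kappa\vert\phi(u_h)\vert^2\leq H(\kappa)/m$. We conclude by
averaging over $[\ks/2,\ks]$ and using \eqref{SumRule}.
\end{pf}

\noindent
According to this lemma, each skeleton unknown contributes a bounded
amount to the mean delay. This leads to our first main result.

\begin{thm}\label{ThmDim}\quad\\
  Let Assumption \ref{AssumSource} and \eqref{Equiv} hold. For every
  medium $(\mu,\rho,\mathcal{O})$, every mesh, every partition and
  every $\ks>0$, we have $\EE\,\mD\leq5\pi\,t\,N_\Sigma/m$. As a consequence,
  \begin{equation*}
    \EE\,\err(\bq^{(n)}_{\mrm{G}})^2\leq\frac{16\,t\,N_\Sigma}{m\,(n+1)}
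    \qquad\text{and}\qquad
    \EE\,\err(\bq^{(N)}_{\mrm{av}})^2\leq\frac{32\,t\,N_\Sigma}{\alpha\,m\,N},
  \end{equation*}
  the latter provided that $\alpha\in(0,1)$ and \eqref{ConditionOnk}
  holds for each $\kappa$.
\end{thm}
\begin{pf}
From \eqref{Pythagoras}, \eqref{Equiv} and $\kappa\geq\ks/2$, we have
\begin{equation}\label{DelayBound}
  \mD\leq\frac{t}{2\ks}\big(\Vert\mB u_h\Vert_{\mT_+}^2+\Vert\bp\Vert_{\mT_+^{-1}}^2\big).
\end{equation}
Let $w_1,\dots,w_{N_\Sigma}$ be an $a_+$-orthonormal basis of the
$a_+$-orthogonal complement of $\ker(\mB)$ in $\mbVh(\Omega)$. It does
not depend on $\kappa$ or $f$. By \eqref{DefTplus}, the $\mB w_l$ form a
$\mT_+$-orthonormal basis of $\mbVh(\Sigma)$, and
\begin{equation*}
  \Vert\mB u_h\Vert_{\mT_+}^2=\sum_l\vert a_+(u_h,w_l)\vert^2,\qquad
  \Vert\bp\Vert_{\mT_+^{-1}}^2=\sum_l\vert\langle\bp,\mB\overline{w}_l\rangle\vert^2.
\end{equation*}
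Fix $w=w_l$. Lemma \ref{LemSumRule} gives $\EE\vert
a_+(u_h,w)\vert^2\leq\omega^2$. By definition of $\bp$,
\begin{equation*}
  \vert\langle\bp,\mB\overline{w}\rangle\vert\leq\vert a_1(u_h,w)\vert
  +\ks^2\vert a_2(u_h,w)\vert+\ks\vert a_3(u_h,w)\vert
  +\ks\Big\vert\int_{\partial\Omega}f\overline{w}\,d\sigma\Big\vert.
\end{equation*}
Define $y_1,y_2,y_3\geq0$ by $y_1^2=a_1(w,w)$, $y_2^2=\ks^2a_2(w,w)$ and
$y_3^2=\ks a_3(w,w)$. Their squares sum to one. The first three terms
above involve linear forms of $u_h$ with norms at most $y_1,y_2,y_3$.
By Assumption \ref{AssumSource}, the mean square of the last term is at
most $\ks y_3^2/m=\omega^2y_3^2/(2\pi)$. Lemma \ref{LemSumRule} and the
Minkowski and Cauchy--Schwarz inequalities give
\begin{equation*}
  \big(\EE\vert\langle\bp,\mB\overline{w}\rangle\vert^2\big)^{1/2}
  \leq\omega\big(y_1+y_2+(1+(2\pi)^{-1/2})\,y_3\big)\leq2\omega,
\end{equation*}
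since $(1+(2\pi)^{-1/2})^2<2$. Summing over $l$ in \eqref{DelayBound},
we get $\EE\,\mD\leq5t\,\omega^2N_\Sigma/(2\ks)=5\pi tN_\Sigma/m$. The
error bounds follow from Propositions \ref{PropGMRes} and
\ref{PropTruncated}.
\end{pf}

\noindent
By Proposition \ref{PropGMRes}, the boundary error of GMRes is below
$\varepsilon$ from step $\lfloor\mD/\varepsilon^2\rfloor$ on. The mean
iteration count is thus at most $16\,t\,\varepsilon^{-2}N_\Sigma/m$.
This improves on finite termination in $N_\Sigma$ steps when
$m>16\,t\,\varepsilon^{-2}$, so the estimate is relevant at fixed
tolerance and high frequency.

\quad\\
The following example shows that the GMRes bound is sharp up to a
constant, for all $n$ and all $m\geq1$. Take $\Omega=(0,1)$,
$\mu=\rho=1$, no obstacle, $\mJ=2(n+1)$ equal intervals, $\ks=\mJ$ and
$\mT=\ks\Id$. By scaling, \eqref{Equiv} holds with an absolute constant
$t$. Let $f(1)=0$, and let $f(0)$ equal $1$ with probability $1/m$ and
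$0$ otherwise. Here $\Pi$ only couples adjacent intervals, so
$\mathscr{K}_n$ is supported in the first $n+1$ of them, and
$\mU(\bq^{(n)}_{\mrm{G}})$ vanishes on $(1/2,1]$. On the other hand
$u_h\to\frac{i}{2}f(0)e^{i\kappa x}$ as $h\to0$. Since $N_\Sigma=4(n+1)$,
\begin{equation*}
  \liminf_{h\to0}\;\EE\,\err(\bq^{(n)}_{\mrm{G}})^2\geq\frac{1}{4m}
  =\frac{N_\Sigma}{16\,m\,(n+1)}.
\end{equation*}
The choice $m=N_\Sigma$ rules out any decay faster than $1/n$ at fixed
$N_\Sigma/m$. Besides, the iterate misses half of the mean square norm
of the solution in $\mL^2(\Omega)$, however large $m$ is. The theorem
therefore has no counterpart for the relative mean square error in the
volume.

\section{Uniformity with respect to the mesh width}

The number $N_\Sigma$ grows under mesh refinement. We now replace it by
\begin{equation*}
  N_*:=\text{the smallest number of balls of radius $1/\ks$ that cover $\Sigma$,}
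\end{equation*}
at the price of a constant that depends on the contrast.

\begin{assum}\label{AssumMesh}\quad\\
  We have $\Omega=(0,1)^d$ and $\ks\geq1$. There is $\Lambda\geq1$ such
  that $\Lambda^{-1}\leq\mu,\rho\leq\Lambda$, and such that $\ks h$,
  the polynomial degree and the shape regularity constant of the mesh
  are at most $\Lambda$.
\end{assum}

\noindent
The obstacle and the partition remain arbitrary, and the coefficients
need only be measurable. In this section, $c$ and $C$ denote positive
constants that depend only on $\Lambda$ and $d$.

\begin{thm}\label{ThmMesh}\quad\\
  Under Assumptions \ref{AssumSource} and \ref{AssumMesh} and
  \eqref{Equiv}, we have $\EE\,\mD\leq C\,t\,(1+N_*/m)$.
\end{thm}
\begin{pf}
We localize near the skeleton with the weight
$\chi(\bx):=\exp(-\ks\,\mrm{dist}(\bx,\Sigma))$. Let $\chi_G$ be its
supremum over a set $G$. If $\mrm{diam}(G)\leq C/\ks$, then
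$\chi\geq c\chi_G$ on $G$. For an element $\tau$ of diameter $h_\tau$, set
$\Vert v\Vert_\tau^2:=\int_\tau\mu\vert\nabla v\vert^2+\ks^2\rho\vert v\vert^2\,d\bx$.
Define
\begin{equation*}
  W:=\sum_\tau\chi_\tau^2\Vert u_h\Vert_\tau^2,\qquad
  W_0:=\ks^2\sum_\tau\chi_\tau^2\Vert u_h\Vert_{\mL^2(\tau)}^2.
\end{equation*}
Let $I_h$ be nodal interpolation, performed in each subdomain, and let
$l\in\{1,2\}$. The map $v\mapsto I_h(\chi^lv)$ preserves both
$\mbVh(\Omega)$ and $\Vh(\Omega)$. It does not change $\mB v$, because
$\chi=1$ on $\Sigma$. On $\tau$ we have
$\vert\chi^l-\chi_\tau^l\vert\leq2\ks h_\tau\chi_\tau^l$ and
$I_h(\chi^lv)-\chi_\tau^lv=I_h((\chi^l-\chi_\tau^l)v)$. Equivalence of
norms on the reference element and the inverse inequality give
\begin{equation}\label{Commutator}
  \Vert I_h(\chi^lv)-\chi_\tau^lv\Vert_\tau
  \leq C(h_\tau^{-1}+\ks)\,\ks h_\tau\,\chi_\tau^l\Vert v\Vert_{\mL^2(\tau)}
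  \leq C\ks\chi_\tau^l\Vert v\Vert_{\mL^2(\tau)}.
\end{equation}
In particular $\Vert I_h(\chi v)\Vert_\tau\leq C\chi_\tau\Vert v\Vert_\tau$.

\medskip
We first bound the delay by $W$. According to \eqref{DefTplus} and
\eqref{Unitarity}, we have $\Vert\mB u_h\Vert_{\mT_+}^2\leq\Vert
I_h(\chi u_h)\Vert_+^2\leq CW+\ks$. For any $v\in\mbVh(\Omega)$,
\begin{equation*}
  \begin{aligned}
    \vert\langle\bp,\mB\overline{v}\rangle\vert
    &=\Big\vert a(u_h,I_h(\chi v))-\kappa\int_{\partial\Omega}f\overline{v}\,d\sigma\Big\vert\\
    &\leq C\sum_\tau\chi_\tau\Vert u_h\Vert_\tau\Vert v\Vert_\tau+2\ks\nB{v}
    \leq C(W+\ks)^{1/2}\Vert v\Vert_+.
  \end{aligned}
\end{equation*}
Hence $\Vert\bp\Vert_{\mT_+^{-1}}^2\leq C(W+\ks)$, and
\eqref{DelayBound} yields
\begin{equation}\label{DelayByW}
  \mD\leq C\,t\,(1+W/\ks).
\end{equation}

Next we prove a Caccioppoli inequality. Take $v=I_h(\chi^2u_h)$ in
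\eqref{DiscreteVF}, and note that $v=u_h$ on $\partial\Omega$. Taking
the real part and using \eqref{Unitarity} and \eqref{Commutator}, we
find $W-2\Lambda W_0-C\sqrt{WW_0}\leq\ks$. Young's inequality gives
\begin{equation}\label{Caccioppoli}
  W\leq CW_0+2\ks.
\end{equation}

It remains to control $W_0$ by local averages. Given $\theta\in(0,1]$,
cut $\Omega$ into equal cubes $Q$ whose side lies between
$\theta/(2\ks)$ and $\theta/\ks$. The linear forms
$\phi_Q(v):=\ks\vert Q\vert^{-1/2}\int_Qv\,d\bx$ satisfy
$\Vert\phi_Q\Vert_-^2\leq\Lambda$. Since $u_h\in\mrm{H}^1(\Omega)$,
Poincaré's inequality gives
$\ks^2\Vert u_h\Vert_{\mL^2(Q)}^2\leq\vert\phi_Q(u_h)\vert^2+\theta^2\Vert\nabla
u_h\Vert_{\mL^2(Q)}^2$. The weight is comparable to its supremum on
elements and on cubes, so that
\begin{equation*}
  W_0\leq C\sum_Q\chi_Q^2\vert\phi_Q(u_h)\vert^2+C\theta^2W,
\end{equation*}
with $C$ independent of $\theta$. Insert this into
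\eqref{Caccioppoli}, and fix $\theta=\theta(\Lambda,d)$ small enough to
absorb the last term. Lemma \ref{LemSumRule} then gives
\begin{equation*}
  \EE\,W\leq C\ks+C\,\frac{\ks}{m}\sum_Q\chi_Q^2
  \leq C\ks+C\,\frac{\ks}{m}\;\ks^d\int_\Omega\chi^2\,d\bx.
\end{equation*}
If $\bx_1,\dots,\bx_{N_*}$ are the centres of balls of radius $1/\ks$
covering $\Sigma$, then
$\chi(\bx)^2\leq e^2\sum_l\exp(-2\ks\vert\bx-\bx_l\vert)$. Hence
$\ks^d\int_\Omega\chi^2\,d\bx\leq CN_*$, and we conclude with
\eqref{DelayByW}.
\end{pf}

\noindent
The ratio $\mathcal{A}_\Sigma:=N_*/\ks^{d-1}$ measures the area of the
skeleton at the scale of the wavelength. Since
$\partial\Omega\subset\Sigma\subset\overline{\Omega}$, we always have
$c\leq\mathcal{A}_\Sigma\leq C\ks$. For a fixed polyhedral partition,
$\mathcal{A}_\Sigma$ stays bounded as $\ks\to\infty$. For a partition
into $\mJ$ equal cubes, $\Sigma$ consists of $d(\mJ^{1/d}+1)$
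cross-sections of $\overline{\Omega}$, so that
\begin{equation}\label{Cartesian}
  \mathcal{A}_\Sigma\leq C\min(\mJ^{1/d},\ks).
\end{equation}

\begin{cor}\label{CorPlane}\quad\\
  Let Assumption \ref{AssumMesh} and \eqref{Equiv} hold, with $d=2$ or
  $3$. For the plane waves \eqref{PlaneWave} we have
  $\EE\,\mD\leq C\,t\,\mathcal{A}_\Sigma/\eta$, hence
  \begin{equation*}
    \EE\,\err(\bq^{(n)}_{\mrm{G}})^2\leq\frac{C\,t\,\mathcal{A}_\Sigma}{\eta\,(n+1)}
    \qquad\text{and}\qquad
    \EE\,\err(\bq^{(N)}_{\mrm{av}})^2\leq\frac{C\,t\,\mathcal{A}_\Sigma}{\eta\,\alpha N},
  \end{equation*}
  the latter provided that $\alpha\in(0,1)$ and \eqref{ConditionOnk}
  holds for each $\kappa$. If instead $\bd$ is uniform on the whole
  unit sphere and $\delta\in(0,1)$, then with probability at least
  $1-\delta$,
  \begin{equation*}
    \err(\bq^{(n)}_{\mrm{G}})^2\leq\frac{C\,t\,\mathcal{A}_\Sigma}{\delta^2\,(n+1)}
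    \qquad\text{for all}\;n\geq0.
  \end{equation*}
\end{cor}
\begin{pf}
The bounds in expectation combine Lemma \ref{LemPlane}, Theorem
\ref{ThmMesh} and Propositions \ref{PropGMRes} and \ref{PropTruncated}.
For the last statement take $\eta=\delta/6$. The event
$\bd\notin\Theta_\eta$ has probability at most $\delta/2$.
Conditionally on its complement, Markov's inequality shows that $\mD$
exceeds $2/\delta$ times its mean with probability at most $\delta/2$.
\end{pf}

\noindent
With $\mT=\mT_+$ and a fixed partition, the number of iterations needed
for a given boundary accuracy is thus bounded independently of $\ks$
and $h$, for most wavenumbers and incidences. Since the partition is
arbitrary, we may also take the subdomains so small that local solves
cost nothing more than a sparse matrix-vector product.

\begin{cor}\label{CorCost}\quad\\
  Let Assumption \ref{AssumMesh} hold with $d=2$ or $3$, on a mesh of
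  $N_h$ elements, each of diameter at least $h/\Lambda$. For the plane
  waves \eqref{PlaneWave} and $\varepsilon\in(0,1)$, an approximation
  $\tilde{u}$ with $\EE\,\nB{\tilde{u}-u_h}^2\leq\varepsilon^2$ can be
  computed with $C\eta^{-1}\varepsilon^{-2}N_h^{1+1/d}$ arithmetic
  operations and $CN_h$ storage, given the element matrices and load
  vectors.
\end{cor}
\begin{pf}
Take one element per subdomain, and $\mT=\ks h^{d-1}\Id$ in the nodal
bases. The eigenvalues of the element matrices of $a_+$ lie between
$c\ks^2h^d$ and $Ch^{d-2}$, and so do those of their Schur complements.
Hence \eqref{Equiv} holds with $t=C/(\ks h)$. Since
$\mathcal{A}_\Sigma\leq C\ks$, Corollary \ref{CorPlane} gives
$\EE\,\mD\leq C/(\eta h)\leq CN_h^{1/d}/\eta$. The matrix
$\mR^*\mT\mR$ is diagonal, so a step of \eqref{Richardson} costs at
most $CN_h$ operations. Take $\alpha=1$, and let $\tilde{u}$ be the
image under $\mU$ of the average of the first $N$ iterates. By
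\eqref{Cumulated} and convexity, its squared error is at most $\mD/N$.
It suffices to take $N$ of order $\eta^{-1}\varepsilon^{-2}N_h^{1/d}$.
\end{pf}

\noindent
In three dimensions and at fixed accuracy, the cost is $O(N_h^{4/3})$
operations and $O(N_h)$ storage for one incidence. Nested dissection
\cite{George}, which is also insensitive to trapping, needs $O(N_h^2)$
operations and $O(N_h^{4/3})$ storage, but returns the whole field and a
reusable factorization. The exponent $4/3$ corresponds to the
$O(\kappa)$ iteration counts observed in \cite{Xie}, whose analysis
rests on non-trapping stability bounds.

\section{Optimization of the impedance}

We finally ask how much can be gained from a better impedance. By
\eqref{Cumulated}, minimizing $\EE_\kappa\mD$ is the same as minimizing
the mean cumulated error of the unrelaxed iteration. Although $\Pi$
depends on $\mT$ in a non-local way, Identity \eqref{Pythagoras} shows
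that this problem splits into one problem per subdomain. Let
$\mathbf{u}_j$ and $\mathbf{p}_j$ be the coefficient vectors of the
$j$-th components of $\mB u_h$ and $\bp$, in the nodal basis and its
dual. They do not depend on $\mT$. Set
\begin{equation*}
  \mathbf{C}_j:=\EE_\kappa(\mathbf{u}_j\mathbf{u}_j^\herm),\qquad
  \mathbf{N}_j:=\EE_\kappa(\mathbf{p}_j\mathbf{p}_j^\herm),\qquad
  \mathbf{F}_j:=(\mathbf{C}_j^{1/2}\mathbf{N}_j\mathbf{C}_j^{1/2})^{1/2}.
\end{equation*}

\begin{prop}\label{PropOptimal}\quad\\
  For fixed $\kappa$ and any bounded random source, the infimum of the
  mean delay over all impedances is
  \begin{equation*}
    \inf_\mT\;\EE_\kappa\mD=\frac{1}{2\kappa}\sum_{j=1}^{\mJ}\tr(\mathbf{F}_j).
  \end{equation*}
  If all $\mathbf{C}_j,\mathbf{N}_j$ are invertible, it is attained at
  $\mT_j=\mathbf{C}_j^{-1/2}\mathbf{F}_j\mathbf{C}_j^{-1/2}$, the
  geometric mean of $\mathbf{C}_j^{-1}$ and $\mathbf{N}_j$.
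\end{prop}
\begin{pf}
By \eqref{Pythagoras},
$4\kappa\,\EE_\kappa\mD=\sum_j[\tr(\mT_j\mathbf{C}_j)+\tr(\mT_j^{-1}\mathbf{N}_j)]$.
Minimizing each term is a known matrix problem \cite{BJL}, whose
solution we recall. The number $\tr(\mathbf{F}_j)$ is the trace norm of
$\mathbf{N}_j^{1/2}\mathbf{C}_j^{1/2}=(\mathbf{N}_j^{1/2}\mT_j^{-1/2})(\mT_j^{1/2}\mathbf{C}_j^{1/2})$.
It is at most the product of the Frobenius norms of the two factors, so
\begin{equation*}
  2\,\tr(\mathbf{F}_j)\leq\tr(\mT_j\mathbf{C}_j)+\tr(\mT_j^{-1}\mathbf{N}_j).
\end{equation*}
In the invertible case, both traces on the right equal
$\tr(\mathbf{F}_j)$ for the stated $\mT_j$. In general, use the
minimizer for $\mathbf{C}_j+\delta\Id$ and $\mathbf{N}_j+\delta\Id$,
and let $\delta\to0$.
\end{pf}

\noindent
This formula involves the statistics of the solution, so it is a
benchmark and not a ready-made algorithm. Our last result shows that
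even this optimum has the order of magnitude found in \eqref{Cartesian}.

\begin{thm}\label{ThmLower}\quad\\
  Let $\Omega=(0,1)^d$ with $d=2$ or $3$, $\mu=\rho=1$,
  $\mathcal{O}=\emptyset$ and $\ks\geq1$. Cut $\Omega$ into $\mJ=M^d$
  equal cubes with $M\geq3$, and consider the plane waves
  \eqref{PlaneWave}. There is an absolute constant $c_0>0$ such that,
  along any sequence of shape regular meshes resolving the partition,
  \begin{equation*}
    \liminf_{h\to0}\;\inf_\mT\;\EE\,\mD\;\geq\;c_0\min(\mJ^{1/d},\ks).
  \end{equation*}
  The infimum is taken over all impedances. They may depend on $\kappa$
  and $h$, and need not satisfy \eqref{Equiv}.
\end{thm}
\begin{pf}
Let $\bd^\sharp$ be obtained from $\bd$ by changing the sign of $d_1$,
and let $u_h^\sharp$ be the discrete solution for this direction. The
directions $\bd$ and $\bd^\sharp$ have the same law. Since $\mT$ is
block-diagonal and independent of $\bd$, Identity \eqref{Pythagoras}
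gives
\begin{equation}\label{Uncertainty}
  4\kappa\,\EE_\kappa\mD
  =\EE_\kappa\sum_j\big(\Vert p_j\Vert_{\mT_j^{-1}}^2
  +\Vert u_h^\sharp\vert_{\Gamma_j}\Vert_{\mT_j}^2\big)
  \geq2\,\EE_\kappa\sum_j\big\vert\langle p_j,\overline{u_h^\sharp}\vert_{\Gamma_j}\rangle\big\vert,
\end{equation}
where $\bp=(p_1,\dots,p_\mJ)$. The right-hand side does not depend on
$\mT$. For each of the $(M-2)^d\geq(M/3)^d$ cubes that do not touch
$\partial\Omega$, the definition of $\bp$ gives
\begin{equation*}
  \langle p_j,\overline{u_h^\sharp}\vert_{\Gamma_j}\rangle
  =\int_{\Omega_j}\nabla u_h\cdot\nabla\overline{u_h^\sharp}
  -\kappa^2u_h\overline{u_h^\sharp}\,d\bx.
\end{equation*}
Here the unique solution of \eqref{InitPb} is the plane wave $u_{\bd}$.
Galerkin approximations of a uniquely solvable problem satisfying a
G{\aa}rding inequality converge \cite{Schatz}. For fixed $\kappa$ and
$\bd$, we thus have $u_h\to u_{\bd}$ and $u_h^\sharp\to u_{\bd^\sharp}$
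in $\mrm{H}^1(\Omega)$. As $\bd\cdot\bd^\sharp-1=-2d_1^2$, the modulus
of the integral above tends to
\begin{equation*}
  \frac{\kappa^2d_1^2}{d+1}\,\Big\vert\int_{\Omega_j}e^{2i\kappa d_1x_1}\,d\bx\Big\vert
  =\frac{\kappa\,M^{1-d}}{d+1}\,\big\vert d_1\sin(\kappa d_1/M)\big\vert.
\end{equation*}
Divide \eqref{Uncertainty} by $4\kappa$, average over $\kappa$, and
apply Fatou's lemma. We obtain
\begin{equation*}
  \liminf_{h\to0}\;\inf_\mT\;\EE\,\mD\geq
  \frac{M}{2\cdot3^d(d+1)}\;\EE\big\vert d_1\sin(\kappa d_1/M)\big\vert.
\end{equation*}
Some coordinate of $\bd$ has modulus at least $1/2$, so by symmetry
$\vert d_1\vert\geq1/2$ with probability at least $1/3$. The mean of
$\vert\sin\vert$ over $[x/2,x]$ is a positive continuous function of
$x>0$. It behaves like $3x/4$ near $0$ and tends to $2/\pi$ at
infinity, so it is bounded below by a constant times $\min(1,x)$.
Taking $x=\ks\vert d_1\vert/M$ ends the proof.
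\end{pf}

\noindent
In this setting, suppose that some choice of impedances gave
$\EE\,\err(\bq^{(n)})^2\leq C_0\,\vartheta^n$ with $\vartheta<1$ for the
unrelaxed iteration on all fine meshes. Then \eqref{Cumulated} would
force $C_0/(1-\vartheta)\geq c_0\min(\mJ^{1/d},\ks)$. The usual argument
that information crosses one subdomain per iteration could not have
shown this, since $\Pi$ may couple all subdomains.

Conversely, by Corollary \ref{CorPlane} and \eqref{Cartesian}, the
impedance $\mT_+$ achieves a mean cumulated error of at most
$C\eta^{-1}\min(\mJ^{1/d},\ks)$ in every medium satisfying Assumption
\ref{AssumMesh}. For this criterion and on fine meshes, $\mT_+$ in the
most trapping of these media therefore performs as well as the best
impedance in a homogeneous medium, up to a factor that depends only on
$\Lambda$, $d$ and $\eta$.

\end{document}
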